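# Flat Region Graphs: The Cost of Reducible GBP on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

On a planar grid, overlapping squares give generalized belief propagation (GBP) a region graph which covers every plaquette and passes the reduction test for non-singularity. We show that nothing comparable exists in higher dimensions, and we determine the best substitute up to constants. We consider binary variables and fully balanced region graphs, a class which includes Kikuchi's construction, loop-graphs, and expectation propagation (EP) with a decomposable base. On the lattice $[n]^d$ with $d\ge3$, a reducible region graph whose regions have at most $k\le n^{d-2}/(12d(d-1))$ variables must miss a fraction $\Omega(k^{-2/(d-2)})$ of the plaquettes. An explicit EP-graph attains this bound, and covering all plaquettes takes regions of size $\Theta(n^{d-2})$. Each missed plaquette is a term missing from the free energy at fourth order in the couplings. The lower bound also holds if reducibility is replaced by "soundness," a condition on strictly positive fixed points, because we prove that any homology above degree one makes a region graph unsound. Off the lattice EP need not be optimal: there are maximal non-singular loop-graphs of triangles which EP can match only with cliques of linear size.

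## 1 INTRODUCTION

The accuracy of GBP (Yedidia et al., 2005) depends on the choice of regions. Welling, Minka & Teh (2005), henceforth WMT, proposed that a region graph should be *non-singular*: with uniform factors, its only fixed point should be uniform. Their test is to remove the factors and reduce the graph to single variables. EP-graphs pass this test, and so do overlapping squares on a planar grid. Gelfand & Welling (2012) developed the principle for loop-graphs, where it leads to fundamental cycle bases.

This work leaves open how much accuracy the principle allows. The plaquettes of a cubic lattice are linearly dependent, so they cannot all be loop regions of a non-singular graph. But one might use cubes or other cages (see e.g. Tindall et al., 2026), or irregular regions, or regions which join distant variables. The theory of loop-graphs says nothing about these.

We answer the question for all fully balanced region graphs that pass the test. In dimension $d\ge3$, and for region sizes $k$ up to a constant multiple of $n^{d-2}$, the least possible fraction of missed plaquettes is of order $k^{-2/(d-2)}$. To remove the leading weak-coupling error of belief propagation one needs regions of size $\Theta(n^{d-2})$, against $\Theta(n^{d-1})$ for a junction tree. In this sense reducible approximations save exactly one dimension, and EP already saves it.

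The obstruction does not depend on the reduction rules. We introduce a property of the fixed points themselves, called soundness, and show that it forces the same bound. We also answer a question from WMT's discussion by giving good region graphs which are not EP-graphs. Some of them need exponentially smaller tables than any EP-graph of the same order of accuracy.

Our tools come from topological combinatorics. Reducibility and flatness, defined below, are the 2-collapsibility and the 2-Leray property of Wegner (1975). The lattice bound uses ideas from the colorful Helly theorem of Kalai & Meshulam (2005), the filling arguments of Gromov (2010) and Gromov & Guth (2012), and topological brambles (Eppstein et al., 2022; Norin, n.d.). The closest result is that of Liu et al. (2024): any two tree-decompositions of a triangulated $n\times n\times n$ grid have bags meeting in $\Omega(n)$ vertices. We need a bound for arbitrary flat complexes, in every dimension, which tolerates missing plaquettes. Homology was applied to GBP in a different way by Peltre (2020), who used it to formulate the message updates.

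## 2 REGION COMPLEXES

This section replaces a region graph by a cell complex. The variables are spins $x_v=\pm1$, $v\in V$. A region graph (RG) has complete inner regions and counting numbers $c_R=1-\sum_{R'\in\mathrm{an}(R)}c_{R'}$. Its *size* is the largest number of variables in a region. Outer regions with internal structure are first triangulated and split, so an RG of size $k$ works with tables of at most $2^k$ entries.

For a nonempty set $A$ of variables, let $RG(A)$ be the subgraph of regions containing $A$. As usual, $RG(\{v\})$ must be nonempty and connected. We assume throughout:

**Full balance** The counting numbers sum to one on each connected component of each $RG(A)$.

This holds for RGs closed under intersection (Pakzad & Anantharam, 2005), for loop-graphs, and for the EP-graphs below.

A *cell* $\sigma$ is a set $A$ together with a component of $RG(A)$, and we write $|\sigma|=|A|$. For each nonempty $A'\subseteq A$ it has one *face* $\sigma'\le\sigma$, given by the component of $RG(A')$ containing that of $\sigma$. So the cells are simplices, and they form the *region complex* $X$. Cells with one, two and three variables are vertices, edges and triangles. Distinct cells can have the same variables, e.g. when two loops have a common chord which no constraint ties together. If this never happens we call $X$ *simplicial*. This is the case for RGs closed under intersection.

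Every region determines a cell. Adding the counting numbers of the regions which determine $\tau$ gives numbers $c_\tau$ with

$$\sum_{\tau\ge\sigma}c_\tau=1\quad\text{for every cell }\sigma. \tag{1}$$

These equations determine $c$ from $X$. We write $X[S]$ for the subcomplex of cells whose variables lie in $S$. Chains and homology have coefficients modulo 2.

By an *EP-graph* we always mean one with a decomposable base. It is given by a chordal graph $B$ on $V$ and chordal graphs $B_1,\dots,B_\ell\supseteq B$, the triangulated outer regions. Its complex consists of the clique complexes of the $B_a$, glued along the clique complex of $B$.

## 3 FREE ENERGY

Write $x^\sigma$ for the product of the spins in $\sigma$. Expanding the logarithm of each positive factor in its own region gives a *model* $p(x)=Z^{-1}\exp\sum_\sigma\theta_\sigma x^\sigma$. Consistent beliefs have one moment per cell:

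$$q_\tau=2^{-|\tau|}(1+g_\tau),\qquad g_\tau=\sum_{\sigma\le\tau}\mu_\sigma x^\sigma .$$

The free energy is

$$F=-\sum_\sigma\theta_\sigma\mu_\sigma+\sum_\tau c_\tau\sum_{x_\tau}q_\tau\log q_\tau .$$

A *fixed point* means a stationary point of $F$ with strictly positive beliefs. With $\mathbb E$ denoting the uniform average over spins, the stationarity conditions are

$$\theta_\sigma=\sum_{\tau\ge\sigma}c_\tau\,\mathbb E[x^\sigma\log q_\tau]. \tag{2}$$

Multiplying by $x^\sigma$ and summing gives

$$\exp\sum_\sigma\theta_\sigma x^\sigma=Z_X\,\tilde p(x),\qquad \tilde p(x)=\prod_\tau q_\tau(x_\tau)^{c_\tau}, \tag{3}$$

where $Z_X=e^{-F}$ is the estimate of $Z$. For simplicial $X$, the relation $p\propto\tilde p$ is equivalent to (2).

We can also read (2) as a definition of $\theta$, as in pseudo-moment matching (Wainwright et al., 2003). Thus any positive consistent beliefs are a fixed point of some model, and that model is proportional to $\tilde p$.

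## 4 PROPERTIES OF REGION COMPLEXES

This section gives two ways to say that a region graph is good. Both will imply the following property.

**Definition** $X$ is *flat* if $H_j(X[S])=0$ for all $S\subseteq V$ and all $j\ge2$.

### 4.1 Reducibility

If an edge $e$ lies in only one maximal cell, we may *eliminate* it, deleting all cells $\sigma\ge e$.

**Definition** $X$ is *reducible* if some sequence of eliminations leaves only its vertices.

We use a standard fact (Rose et al., 1976). If $B\subseteq B'$ are chordal graphs on the same vertices, one can pass from $B'$ to $B$ by deleting one edge at a time, each lying in only one maximal clique of the current graph.

**Theorem 1** The complex of an EP-graph is reducible. So is the complex of any RG which the operators of WMT reduce to single-variable regions.

**Proof:** For an EP-graph, apply the fact to pass from each $B_a$ to $B$, and then from $B$ to the edgeless graph.

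The operators keep inner regions complete. Grow/Shrink and Factor-Move change neither variables nor links. Link-Death, Drop and Merge preserve the components of every $RG(A)$. So none of these changes $X$. A Split into $(A,A',S)$, with $A$ and $A'$ nonempty and separated by $S$, can only apply to an outer region. It removes the faces of that region which meet both $A$ and $A'$, and these belong to no other region. The union of the cliques $A\cup S$ and $A'\cup S$ is chordal, so this is a sequence of eliminations. □

The next proof is Wegner's.

**Theorem 2** A reducible complex is flat.

**Proof:** Let $X'$ result from eliminating $e$. The cells of $X[S]$ outside $X'[S]$, if there are any, form an interval $\{\sigma:e\le\sigma\le\tau\}$. Their relative chain complex is acyclic when $\tau\ne e$, and lives in degree one when $\tau=e$. Hence $H_j(X[S])\cong H_j(X'[S])$ for $j\ge2$. Repeat until only vertices remain. □

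### 4.2 Soundness

Theorem 6 of WMT states that an RG which cannot be reduced is singular. We do not rely on it. The natural spurious fixed point is perfect correlation, which has zero entries, and there the message updates can read $0/0$. The following condition refers only to positive beliefs.

**Definition** $X$ is *unsound* if there are a configuration $x^*$, a constant $C$, and a sequence of models $p$ on $X$ with fixed points $q$, such that

1. $q_\tau(x^*_\tau)\ge1/C$ for all cells $\tau$,
2. $p(x^*)\le C\,p(x)$ for all configurations $x$, and
3. some entry of some belief tends to zero.

Otherwise $X$ is *sound*.

An unsound graph becomes certain without evidence. It rules out some local state, while every region continues to accept a configuration which the model ranks last, up to a constant. Uniform factors are the case $C=1$ of condition 2. The next theorem is akin to the local optimality of max-product (Weiss & Freeman, 2001).

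**Theorem 3** Every EP-graph is sound.

**Proof:** The junction tree formula gives distributions $Q_0,Q_1,\dots,Q_\ell$ on all the variables, whose clique marginals on $B,B_1,\dots,B_\ell$ are the beliefs. By (1), $\tilde p=Q_0\prod_a(Q_a/Q_0)$. Conditions 1 and 2 give a fixed $\delta>0$ with $\tilde p\ge\delta$ everywhere.

Take a clique $\tau$ of $B$ and a state $y$, and average $\log\tilde p$ over $Q_0(\cdot\mid x_\tau=y)$. On this event $Q_0\le q_\tau(y)$. Each $Q_a/Q_0$ has conditional mean one, so its logarithm has mean at most zero. Therefore $q_\tau(y)\ge\delta$. It follows that $Q_0$ is bounded below, and so is $Q_a\ge\delta Q_0^{\ell-1}$. Thus condition 3 fails. □

## 5 SOUND COMPLEXES ARE FLAT

This section turns homology into unsound fixed points. Making all variables perfectly correlated does not work in general. We must choose which pairs to correlate, and we may have to condition on some other variables first.

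Let $\rho$ be a cell. Its *link* $L$ consists of the cells $\tau>\rho$, each viewed as a simplex on its variables outside $\rho$. We allow $\rho=\emptyset$, with $L=X$. In this section dimensions are taken in $L$.

A set $G$ of edges of $L$ is *closed* if every triangle with two edges in $G$ has its third edge in $G$. Let $L_G$ consist of all vertices of $L$ and all cells whose edges are all in $G$. A configuration $x$ *cuts* a cell of $L$ if it is not constant on that cell's variables outside $\rho$. Define

$$\kappa(x)=\sum_{\sigma\in L_G,\ x\text{ cuts }\sigma}(-1)^{\dim\sigma+1}.$$

For example, take the four triangles of $K_4$, with $\rho=\emptyset$ and all edges in $G$. Any $x$ cuts as many triangles as edges, so $\kappa=0$.

**Theorem 4** If some link has a nonempty closed set $G$ with $\kappa(x)\le0$ for all $x$, then $X$ is unsound.

**Proof:** Since $G$ is closed, it partitions the vertices of each $\tau\in L$ into *blocks*, which are the maximal faces of $\tau$ in $L_G$. Define a distribution $\nu_\tau$ on the spins of $\tau$ outside $\rho$, with independent blocks. With probability $1-\epsilon$ a block copies a single uniform spin, and with probability $\epsilon$ its spins are independent and uniform. These distributions are consistent under marginalization. As $\epsilon\to0$,

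$$\log\nu_\tau(x)=b_\tau(x)\log\epsilon+O(1),$$

where $b_\tau(x)$ is the number of blocks cut by $x$.

A cut face of a simplex is a choice of a nonempty set of its plus vertices and a nonempty set of its minus vertices. So $(-1)^{\dim\sigma+1}$ sums to one over the cut faces of any cut simplex. Hence $b_\tau$ is the part of the sum defining $\kappa$ which has $\sigma\le\tau$. By (1),

$$\sum_{\tau\in L}c_\tau b_\tau(x)=\kappa(x). \tag{4}$$

We now extend these beliefs to $X$. Let $k$ be the size of $X$ and put $\omega=2^{-k-2}$. Let $\pi$ be the product distribution in which the spins of $\rho$ are $+1$ with probability $\omega$ and all other spins are uniform. Set

$$q_\tau=\pi_\tau+\omega^{|\rho|}\,x^\rho\,\bigl(\nu_\tau-2^{|\rho|-|\tau|}\bigr)\quad\text{for }\tau\in L,$$

and $q_\tau=\pi_\tau$ for all other cells. Summing out a spin of $\rho$ kills the second term. Summing out any other spin preserves its form, and it vanishes when only $\rho$ remains. So $q$ is consistent.

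Let $\tau\in L$. If all spins of $\rho$ are $+1$, then $q_\tau=\omega^{|\rho|}\nu_\tau$. Otherwise $\pi_\tau\ge\omega^{|\rho|-1}(1-\omega)2^{-k}\ge2\omega^{|\rho|}$, so $q_\tau\ge\omega^{|\rho|}$. Thus $q$ is positive, and is a fixed point of the model defined by (2). By (4),

$$\log\tilde p(x)=\mathbf 1[x_\rho\equiv+1]\,\kappa(x)\log\epsilon+O(1).$$

Since $\kappa\le0$, this is bounded below. At $x^*\equiv+1$ it is also bounded above, and all $q_\tau(x^*_\tau)$ are bounded below. On an edge of $G$, the entries with $x_\rho\equiv+1$ and unequal spins tend to zero. □

**Theorem 5** A sound complex is flat.

**Proof:** Suppose $X$ is not flat. Consider the pairs $(\rho,G)$, with $G$ closed, for which $H_j(L_G)\ne0$ for some $j\ge2$. Such pairs exist, because the edges within any set of vertices form a closed set. Choose one with $|\rho|$ largest, and subject to this with $G$ minimal. Then $G\neq\emptyset$, and by Th.4 it suffices to show that $\kappa\le0$.

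*The homology lies in degree two.* Let $v$ be a vertex of $L$ on an edge of $G$, and remove the edges at $v$ to get a smaller closed set $G'$. For $j\ge1$ we have $H_j(L_G,L_{G'})=H_{j-1}(K)$, where $K$ is the link of $v$ in $L_G$. Now $v$ is a cell of $X$ with $|\rho|+1$ variables. Because $G$ is closed, $K$ is the subcomplex of its link in $X$ spanned by those vertices which correspond to edges of $G$ at $v$. By the choice of $\rho$, $H_{j-1}(K)=0$ for $j\ge3$. By minimality, $H_j(L_{G'})=0$ for $j\ge2$. The exact sequence of the pair gives $H_j(L_G)=0$ for $j\ge3$. Consequently $H_2(L_G)\ne0$.

*Every cut has $\kappa\le0$.* Fix $x$. Divide the cut cells of $L_G$ into classes, connected through the face relation, and let $I$ be one class. Every cut cell has a cut edge. Let $G'$ be $G$ without the edges of $I$. It is closed, because a cut triangle has two cut edges, and they lie in the same class. The cells of $L_G$ outside $L_{G'}$ are exactly those of $I$. So $I$ contributes

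$$h_1-h_2+h_3-\cdots,\qquad h_j=\dim H_j(L_G,L_{G'}),$$

to $\kappa(x)$.

By minimality, $L_{G'}$ has no homology above degree one. The exact sequence of the pair then gives $h_j=0$ for $j\ge3$. It also shows that $H_2(L_G)$ injects into the relative group, so $h_2\ge1$.

Finally, the relative boundary of a triangle of $I$ is the sum of its two cut edges. The cut edges of one cell form a complete bipartite graph, and any two of them which share a vertex span a triangle of that cell. So they are all homologous. Since $I$ is connected, all edges of $I$ are homologous, and $h_1\le1$. Each class therefore contributes at most zero. □

## 6 LATTICES

Let $V=[n]^d$ with $n\ge2$ and $d\ge3$, with one factor on each lattice edge. We identify a lattice edge with the edge of $X$ which holds its factor. The complex may have any other cells, local or not. A *plaquette* is a unit square of the lattice.

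**Definition** A plaquette is *covered* if its four edges are the boundary of two triangles of $X$ glued along a diagonal. Otherwise it is *missed*. We write $M(X)$ for the number of missed plaquettes.

In particular, a plaquette is covered whenever its four edges are faces of one cell.

### 6.1 The optimal trade-off

**Theorem 6** Let $X$ be flat, of size at most $k$. If a subcube $\Lambda$ with $m^d$ points contains $M$ missed plaquettes, then

$$k+M\ \ge\ \frac{m^{d-2}}{6d(d-1)} .$$

**Proof:** Suppose not. We will construct a chain map from $X$ to itself which has Lefschetz number one and yet moves every cell off itself.

*Paths and fillings.* For $u,v\in\Lambda$, let $\gamma(u,v)$ be the lattice path which changes coordinate 1, then coordinate 2, and so on. For $u,v,w\in\Lambda$ and $1\le i<j\le d$, consider the plane in $\Lambda$

$$\Pi_{ij}=\{(w_1,\dots,w_{i-1},*,v_{i+1},\dots,v_{j-1},*,u_{j+1},\dots,u_d)\}.$$

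The path $\gamma(u,v)$ lies in the union of the $\Pi_{1j}$. We claim that there is a sum $D(u,v,w)$ of plaquettes in the planes $\Pi_{ij}$ with

$$\partial D(u,v,w)=\gamma(u,v)+\gamma(v,w)+\gamma(u,w). \tag{5}$$

To see this, put $z_{ij}=(w_1,\dots,w_i,v_{i+1},\dots,v_j,u_{j+1},\dots,u_d)$ for $0\le i\le j\le d$. These points form a triangular array whose three sides trace the three paths. Its squares have corners $z_{i-1,j-1},z_{i-1,j},z_{ij},z_{i,j-1}$, which bound a possibly degenerate rectangle in $\Pi_{ij}$. Its remaining triangles have corners $z_{i-1,i-1},z_{i-1,i},z_{ii}$. These lie on one lattice line, so their boundaries vanish. Take $D$ to be the sum of the rectangles.

*Avoiding a small set.* Let $U\subseteq V$ with $|U|\le k+M$. Call $(u,v,w)$ *blocked* if one of its planes meets $U$. For a uniformly random triple, each $\Pi_{ij}$ is uniform among $m^{d-2}$ parallel planes. So the probability of being blocked is at most $\binom d2|U|/m^{d-2}<1/12$.

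Call a pair $(u,v)$ *$U$-good* if fewer than a sixth of the points $w$ give a blocked triple. Call a point $u$ *$U$-good* if more than half of the points $v$ give a good pair. A good point exists, since otherwise at least a twelfth of all triples would be blocked. Good points, and the paths of good pairs, avoid $U$. Points and pairs stay good when $U$ shrinks.

*The chain map.* Let $W$ contain one corner of each missed plaquette of $\Lambda$. Adjoin to the cells of $X$ a least element $\emptyset$, and let $Y$ be the simplicial complex of chains $\sigma_0<\dots<\sigma_j$ in this poset. It is a cone. Let $U_\sigma$ consist of $W$ and the variables of $\sigma$. We build a chain map $\phi$ from $Y$ to $X$ such that

$$\phi(\sigma_0<\dots<\sigma_j)\ \text{ uses no variable of }\sigma_0. \tag{6}$$

In degree 0, let $\phi(\sigma)=u_\sigma$ be a $U_\sigma$-good point.

In degree 1, both $u_{\sigma_0}$ and $u_{\sigma_1}$ are $U_{\sigma_0}$-good. So some $v$ forms a $U_{\sigma_0}$-good pair with each of them. Put $\phi(\sigma_0<\sigma_1)=\gamma(u_{\sigma_0},v)+\gamma(u_{\sigma_1},v)$.

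In degree 2, the boundary of $\sigma_0<\sigma_1<\sigma_2$ has been mapped to the paths of six $U_{\sigma_0}$-good pairs $(u,v)$. Choose $w$ so that none of the six triples is blocked by $U_{\sigma_0}$, and add the six fillings $D(u,v,w)$. Each $u$ and each $v$ occurs twice, so in (5) the paths to $w$ cancel. The plaquettes used avoid $W$, so they are covered. Replace each by its two triangles. This gives a chain of $X$ with the required boundary, satisfying (6).

In degree $j\ge3$, the boundary has been mapped to a $(j-1)$-cycle using no variable of $\sigma_0$. By flatness it bounds a chain using no variable of $\sigma_0$, which we take as the image.

*The contradiction.* Barycentric subdivision is a chain map $s$ from $X$ to $Y$. It sends $\sigma$ to the sum of the maximal chains from a vertex of $\sigma$ up to $\sigma$. The composite $\phi s$ factors through a cone and sends vertices to vertices. So it is zero on $H_j(X)$ for $j>0$ and has trace one on $H_0(X)$. By the Hopf trace formula, its traces on the chain groups sum to one modulo 2. But by (6), every cell of $\phi s(\sigma)$ lacks some variable of $\sigma$. All these traces are therefore zero. □

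We can now prove the main result.

**Theorem 7** For each $d\ge3$ there are constants $a_d,b_d>0$ such that the following hold on $[n]^d$.

(a) If $X$ is reducible or sound, and has size at most $k\le n^{d-2}/(12d(d-1))$, then
$$M(X)\ge a_d\,n^d\,k^{-2/(d-2)}.$$

(b) For every $k\ge2$ there is an EP-graph of size at most $k$, whose complex is simplicial, reducible and sound, with
$$M(X)\le b_d\,n^d\,k^{-2/(d-2)}.$$
If $k\ge8(d-1)n^{d-2}$, it has $M(X)=0$.

**Proof:** (a) By Th.2 or Th.5, $X$ is flat. Put $m=\lceil(12d(d-1)k)^{1/(d-2)}\rceil\le n$. By Th.6, every subcube of side $m$ contains at least $k$ missed plaquettes. There are at least $(n/2m)^d$ disjoint such subcubes, and $k/m^d$ is of order $k^{-2/(d-2)}$.

(b) For $k<8(d-1)$, use belief propagation. Otherwise let $r$ be the largest integer with $8(d-1)r^{d-2}\le k$. Write $V=[n]^{d-1}\times[n]$, and divide $[n]^{d-1}$ into boxes by cutting each coordinate after every $r$ steps. Divide each box into *shells*, according to the $\ell_\infty$ distance from its complement in $\mathbb Z^{d-1}$. A shell has at most $2(d-1)r^{d-2}$ points.

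The base has the cliques $A\times\{z,z+1\}$, for all shells $A$ and all $1\le z<n$. For each pair of shells $A,A'$ joined by a lattice edge, there is an outer region which adds the cliques $(A\cup A')\times\{z,z+1\}$. (If there is only one shell, use a single outer region equal to the base.) All these graphs are disjoint unions of chains of cliques, so they are chordal, and their cliques have at most $k$ variables. A cell outside the base meets exactly two shells, which determine its outer region. So the complex is simplicial. It is reducible and sound by Th.1 and Th.3.

A plaquette is covered if its projection to $[n]^{d-1}$ meets at most two shells. This holds in three cases:

- The plaquette is parallel to the last axis, so it projects to an edge.
- Its projection lies in one box, so the distances of its corners from the complement differ by at most one.
- Its projection meets exactly two boxes, so it lies in their outermost shells.

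The remaining plaquettes meet four boxes. There are at most $\binom{d-1}2(n/r)^2n^{d-2}$ of them, and none if $r\ge n$. □

On the cubic lattice, then, the best fraction of missed plaquettes is of order $1/k^2$. Kikuchi's approximation with all cubes of a fixed side misses nothing. On a large enough lattice it is therefore neither reducible nor sound, and no other fully balanced RG of bounded size which covers all plaquettes can be.

### 6.2 Missed plaquettes and errors

At $\theta=0$ the beliefs $\mu=0$ are a fixed point, and by (1) the Hessian of $F$ there is the identity. This fixed point therefore continues analytically to small $\theta$. Let $\theta_e=J_e$ on lattice edges and $\theta_\sigma=0$ elsewhere. Write $J^P$ for the product of the four couplings of a plaquette $P$.

**Theorem 8** Let $X$ be flat. Along this branch of fixed points,

$$\log Z-\log Z_X=\sum_P\varepsilon_PJ^P+O(|J|^5),$$

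where $\varepsilon_P=1$ if $P$ is missed. If $X$ is simplicial, then $\varepsilon_P=0$ if $P$ is covered. The remainder may depend on $X$.

**Proof:** Put

$$T_3(\mu)=\tfrac16\sum_\tau c_\tau\,\mathbb E g_\tau^3,\qquad T_4(\mu)=\tfrac1{12}\sum_\tau c_\tau\,\mathbb E g_\tau^4 .$$

Expanding $(1+g)\log(1+g)$ gives

$$-F=|V|\log2+\theta\cdot\mu-\tfrac12|\mu|^2+T_3(\mu)-T_4(\mu)+O(|\mu|^5).$$

The stationary point is $\mu=\theta+\nabla T_3(\theta)+O(|\theta|^3)$. So for any complex and any small $\theta$,

$$\log Z_X=|V|\log2+\tfrac12|\theta|^2+T_3(\theta)+\tfrac12|\nabla T_3(\theta)|^2-T_4(\theta)+O(|\theta|^5). \tag{7}$$

For a list of cells, let $N(\cdot)$ count the cells which have them all as faces and have no further variables. Every common upper bound has exactly one such face. By (1), $N$ is therefore the sum of $c_\tau$ over the common upper bounds.

The lattice has no triangles, so $T_3(\theta)=0$. Let $t_P$ count the pairs of triangles covering $P$, and let $s_P$ count the tetrahedra containing its four edges. Then

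$$T_4(\theta)=\tfrac1{12}\sum_eJ_e^4+\tfrac12\sum_{\{e,e'\}}N(e,e')J_e^2J_{e'}^2+2\sum_Ps_PJ^P,$$

$$\partial_\sigma T_3(\theta)=\sum_{\{e,e'\}:\ x^ex^{e'}=x^\sigma}N(\sigma,e,e')\,J_eJ_{e'} .$$

Flatness excludes two triangles with the same boundary, so $N(\sigma,e,e')\le1$ in the last sum. Summing these numbers over $\sigma$ gives $N(e,e')$. Hence the terms $J_e^2J_{e'}^2$ cancel in (7).

The cross terms of $\frac12|\nabla T_3|^2$ come from the three ways to pair the edges of a plaquette. The pairings of adjacent edges give $t_PJ^P$ in total, and the pairing of opposite edges gives $s_PJ^P$. Thus

$$\log Z_X=|V|\log2+\sum_e\log\cosh J_e+\sum_P(t_P-s_P)J^P+O(|J|^5).$$

The high-temperature expansion of $\log Z$ is the same with $1$ in place of $t_P-s_P$. A missed plaquette has $t_P=s_P=0$. In a simplicial complex a covered plaquette has $(t_P,s_P)=(1,0)$ or $(2,1)$, since $(2,0)$ would be a hollow tetrahedron. □

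For a flat simplicial complex and the uniform ferromagnet $J_e=\beta$, the error in $\log Z$ is thus $M(X)\beta^4+O(\beta^5)$. Differentiating in $J_e$ shows that the error in the correlation on $e$ is $\beta^3$ times the number of missed plaquettes containing $e$, up to $O(\beta^4)$. There is also a statement at every coupling strength.

**Theorem 9** Let $X$ be simplicial and $\beta>0$. There are couplings $J_e\in\{0,\beta\}$ and a fixed point with

$$\log Z-\log Z_X\ \ge\ \frac{M(X)}{8d(d-1)}\,\log(1+\tanh^4\beta).$$

**Proof:** A plaquette shares a vertex with at most $8d(d-1)$ plaquettes, including itself. Choose $m\ge M(X)/(8d(d-1))$ vertex-disjoint missed plaquettes, and put $J_e=\beta$ on their edges only.

Fix a chosen $P$, and give its edges the beliefs $(1+x^e\tanh\beta)/4$. Each diagonal of $X[P]$ lies in at most one triangle. Give that triangle the Markov chain along its two lattice edges, and give a diagonal in no triangle the uniform belief. On $X[P]$, the product $\tilde p$ is then the Bethe product of the four-cycle.

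On a cell $\tau$ of $X$, take the product of these beliefs on the sets $\tau\cap P$, with the other spins uniform and independent. By (1), summing $c_\tau$ over the cells with a given nonempty $\tau\cap P$ gives the counting numbers of $X[P]$. Hence $\tilde p=2^{-|V|}\prod_e(1+x^e\tanh J_e)\propto p$, and we have a fixed point. By (3), $Z_X=2^{|V|}\cosh^{4m}\beta$, whereas $Z=Z_X(1+\tanh^4\beta)^m$. □

## 7 EXAMPLES

On lattices EP is optimal up to constants. This section shows that it does not exhaust the good region graphs. Both examples are *maximal* loop-graphs in the sense of WMT: they reduce to single variables and their counting numbers sum to one.

**Theorem 10** There is a maximal loop-graph on 7 variables which is unsound. Its complex cannot be obtained from an EP-graph of any size by eliminations.

**Proof:** Adiprasito et al. (2017, Th.3) give a pure two-dimensional collapsible simplicial complex on 7 vertices in which exactly one edge lies in a single triangle. Take its triangles as loops. Collapsibility gives the reduction, and the total counting number is the Euler characteristic, which is one.

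Apply Th.4 with $\rho=\emptyset$ and all edges in $G$. If $e$ lies in $d_e$ triangles, then $\kappa(x)=\sum_{e\text{ cut}}(1-d_e/2)\le1/2$. Since $\kappa$ is an integer, the complex is unsound.

Now reverse the elimination of an edge $ab$ from a cell $\tau$, and extend the beliefs by $q_\tau=q_{\tau-a}\,q_{\tau-b}/q_{\tau-a-b}$. The counting numbers change by $+1$ on $\tau$ and $\tau-a-b$, and by $-1$ on $\tau-a$ and $\tau-b$. So $\tilde p$ is unchanged and unsoundness persists. By Th.3 we never reach an EP-graph. □

Soundness is thus a further design principle, which separates some maximal loop-graphs from EP-graphs. The second example shows a gap in cost.

**Theorem 11** For every odd $n$ there is a maximal loop-graph of size 3 on $10n+1$ variables, whose estimate of $\log Z$ at zero field is exact through third order in its edge couplings. Any EP-graph with the same factors and this accuracy has size $\Omega(n)$.

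**Proof:** We use the Margulis graph on $\mathbb Z_n^2$, which joins $(a,b)$ to $(a+2b+i,b)$ and to $(a,b+2a+i)$ for $i=0,1$. It is 8-regular. There is an absolute $h>0$ such that every set $S$ of at most $n^2/2$ nodes has at least $h|S|$ outgoing edges (Hoory et al., 2006, Th.8.2).

Take a root, left variables $u_a,u^i_a,\bar u^i_a$, and right variables $w_a,w^i_a,\bar w^i_a$, for $a\in\mathbb Z_n$ and $i=0,1$. For each $(a,b,i)$, form a *strip* of three triangles by joining $w_b$ to the path

$$u_a,\quad u^i_{a+b},\quad \bar u^i_{a+3b},\quad u_{a+2b+i}.$$

Do the same with left and right exchanged. Finally, join the root to every left-right edge by a triangle.

Since $n$ is odd, an edge within one side determines its strip, so it lies in one triangle. Eliminate these edges, and then the left-right edges. A star remains, so the loop-graph is maximal.

The edges within the sides also form triangles which are not loops, so the accuracy claim must be narrowed: **exactness at third order is claimed, and required of the EP-graph, only for the terms belonging to the loop triangles.** By (7), the coefficient of $J_eJ_{e'}J_{e''}$ for a triangle of factors is $N(e,e',e'')$, and its true value is one. So the loop-graph is exact for each of its own triangles. An EP-graph which matches these coefficients has a cell on the three factor edges of each of them.

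Let that EP-graph have size $k$, and put $K=k(10n+1)$. Each of the chordal graphs $B,B_a$ has fewer than $K$ edges. Identify the node $(a,b)$ with the edge $u_aw_b$, so that each Margulis edge corresponds to a strip. Delete a Margulis edge if one of the four left-right edges of its strip belongs to $B$. This deletes at most $8K$ edges.

In a surviving strip these four edges lie outside the base, and consecutive ones are faces of a common cell. They therefore belong to the same outer region. So every remaining component has at most $K$ nodes. If $K\le n^2/2$, expansion gives $8K\ge hn^2/2$. In either case $k=\Omega(n)$. □

The theorem as proved therefore reads: this loop-graph of size 3 has the exact third-order coefficient for every one of its loops, and an EP-graph with the same coefficients, in particular an equivalent one, has size $\Omega(n)$.

## 8 DISCUSSION

Reducibility and soundness both force a region complex to be flat. On a lattice this limits the covered plaquettes in a way that EP matches up to constants. The identification with 2-collapsibility also extends WMT's notion of maximality. A reducible simplicial complex on $V$ of size at most $w+2\le|V|$ has at most $\sum_{i=0}^2\binom{|V|-w}{i}\binom w{j-i}$ cells with $j$ variables (Alon & Kalai, 1985). The width-$w$ star of WMT attains this for every $j$.

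The results have limits. They concern fully balanced graphs, and do not apply to convexified or fractional counting numbers. The optimality of EP refers to missed plaquettes and the fourth-order error, and we make no claim about convergence. The models which witness unsoundness may use factors on any cell. We have not shown that a non-flat complex has a second positive fixed point when the factors are exactly uniform.

Some questions remain. Is every sound complex reducible? Can soundness be tested efficiently? What is the best error of a sound region graph of size $k$ at a fixed temperature, where longer loops also matter?

## References

Adiprasito, K., Benedetti, B., & Lutz, F. (2017). Extremal examples of collapsible complexes and random discrete Morse theory. *Discrete Comput. Geom.*, 57. arXiv:1404.4239.

Alon, N., & Kalai, G. (1985). A simple proof of the upper bound theorem. *European J. Combin.*, 6.

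Eppstein, D., Hickingbotham, R., Merker, L., Norin, S., Seweryn, M., & Wood, D. (2022). Three-dimensional graph products with unbounded stack-number. arXiv:2202.05327.

Gelfand, A., & Welling, M. (2012). Generalized belief propagation on tree robust structured region graphs. *UAI*.

Gromov, M. (2010). Singularities, expanders and topology of maps, part 2. *Geom. Funct. Anal.*, 20.

Gromov, M., & Guth, L. (2012). Generalizations of the Kolmogorov–Barzdin embedding estimates. *Duke Math. J.*, 161.

Hoory, S., Linial, N., & Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43.

Kalai, G., & Meshulam, R. (2005). A topological colorful Helly theorem. *Adv. Math.*, 191.

Liu, C.-H., Norin, S., & Wood, D. (2024). Product structure and tree-decompositions. arXiv:2410.20333.

Norin, S. (n.d.). A high dimensional bramble lemma. Manuscript, McGill University.

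Pakzad, P., & Anantharam, V. (2005). Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 17.

Peltre, O. (2020). Message-passing algorithms and homology. arXiv:2009.11631.

Rose, D., Tarjan, R., & Lueker, G. (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.*, 5.

Tindall, J., Sommers, G., & Kappen, H. (2026). Contracting tensor networks with generalized belief propagation. arXiv:2604.24760.

Wainwright, M., Jaakkola, T., & Willsky, A. (2003). Tree-reweighted belief propagation algorithms and approximate ML estimation by pseudo-moment matching. *AISTATS*.

Wegner, G. (1975). $d$-collapsing and nerves of families of convex sets. *Arch. Math.*, 26.

Weiss, Y., & Freeman, W. (2001). On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Trans. Inf. Theory*, 47.

Welling, M., Minka, T., & Teh, Y. W. (2005). Structured region graphs: Morphing EP into GBP. *UAI*. arXiv:1207.1426.

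Yedidia, J., Freeman, W., & Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inf. Theory*, 51.
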